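# The Storage Cost of Distributed Reinforcement Learning in Deterministic Cooperative Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lauer and Riedmiller (2000) showed that independent learners, which do not see their teammates' actions, can solve a deterministic cooperative decision process from every training sequence in which all state-action pairs occur infinitely often. We determine how many bits an agent must store for this guarantee. With $n\to\infty$ states, $k$ actions per agent and $\rho$ reward levels, $(1+o(1))\,n\log(n\rho k)$ bits per agent are necessary and sufficient for deterministic learners. This is one complete transition for every state. Private coins do not lower the bound if the policies must converge with probability one and there are more than four joint actions. With shared coins, and a training sequence that does not depend on them, $n\log k+O(\log^2(n\rho))$ bits suffice, of which $n\log k$ hold the policy itself.

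## 1. Introduction

In a cooperative multi-agent Markov decision process (MAMDP), $m$ agents act simultaneously and receive the same reward. Following Claus and Boutilier (1998), an agent that observes all $m$ actions is a *joint action learner*, and one that observes only its own is an *independent learner*.

The distributed Q-learning algorithm of Lauer and Riedmiller (2000) lets independent learners find an optimal policy in any deterministic environment. The training sequence may be arbitrary, provided that every state-action pair occurs infinitely often. Each agent keeps a table of values and a policy. The authors point out that this costs no more than central Q-learning, and they argue that both the values and the explicit policy are needed.

How far can this storage be reduced? With $n$ states and $k$ elementary actions, the policy alone takes $n\log k$ bits. A joint action learner needs hardly more. Since all data recur, it can look up a transition by waiting for it. An independent learner sees every transition infinitely often as well, but it can never be sure that it has seen all transitions that leave a state.

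Does this uncertainty cost storage? We show that it does. Every deterministic independent learner needs as many bits as it takes to write down an action, a reward and a successor for almost every state. Its storage beyond the policy is therefore of order at least $n\log n$. For fixed numbers of agents, actions and reward levels, a joint action learner needs only $O(\log^2 n)$ bits beyond the policy.

Can randomization close the gap? That depends on who sees the coins. Shared coins close it. Private coins do not, if the policies have to converge and there are more than four joint actions. The obstacle in that case is the agreement on one of several optimal actions.

The table summarizes the results for $\rho$ reward levels. A team is *correct* if, with probability one, its joint policy is optimal from some time on. It is *convergent* if the policy also stops changing. The training sequence is fixed before any coins are tossed.

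| Learners | Requirement | Bits per agent | Propositions |
|---|---|---|---|
| independent, deterministic | correct or convergent | $(1+o(1))\,n\log(n\rho k)$, tight | 1, 2 |
| independent, private coins, $k^m>4$ | convergent | $(1+o(1))\,n\log(n\rho k)$, tight | 1, 3 |
| independent, shared coins | convergent | $n\log k+O(\log^2(n\rho))$ suffice | 4 |
| joint action, deterministic | convergent | $(n+m)\log k+O(\log^2(n\rho))$ suffice | 5 |
| independent, private coins | correct | $O(nm\log k+n\log\log(n\rho)+\log^2(n\rho))$ suffice | 6 |

For instance, take three agents with two actions each and rewards in $\{0,1\}$. A central learner for the whole team needs at most $3n+O(\log^2 n)$ bits. Each convergent independent learner needs about $n\log n$ bits without shared coins, and $n+O(\log^2 n)$ bits with them.

## 2. Related Work

Distributed Q-learning has been extended by hysteretic Q-learning (Matignon, Laurent & Le Fort-Piat, 2007), I2Q (Jiang & Lu, 2022) and best possible Q-learning (Jiang & Lu, 2023). Jiang, Su and Lu (2024) give a survey. All of these methods keep value functions. Agents that control their own exploration can learn optimal behaviour in stochastic environments too (Brafman & Tennenholtz, 2003; Yongacoglu, Arslan & Yüksel, 2022). We know of no earlier lower bound for the setting of Lauer and Riedmiller beyond the size of the policy, and of no earlier algorithm for it whose storage approaches that size.

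In inductive inference, a sequence in which every datum recurs is called a *fat text*. Fat texts are known to compensate for several restrictions on memory (Osherson, Stob & Weinstein, 1986; Hölzl et al., 2017). Those results concern which classes a single learner can identify. We count bits, and our learners have to coordinate.

Our first lower bound joins loops of a finite automaton, as is usual for automata on infinite words (Landweber, 1969). The second uses the fact that agents with private coins can agree only if their result does not depend on the coins. The memory cost of such a requirement was studied for single-pass streaming by Goldwasser et al. (2020).

The algorithm with shared coins combines several known ideas:

- Knowing the size of a set makes non-membership certifiable (Berkowitz, 1982; Immerman, 1988; Szelepcsényi, 1988).
- Threshold functions have small monotone formulas (Valiant, 1984).
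- A random walk tests undirected connectivity in small space (Aleliunas et al., 1979). We analyse our walk by the sorted-gap argument used by Nedić et al. (2009).
- Deterministic decision processes can be solved by repeated doubling of path lengths (Papadimitriou & Tsitsiklis, 1987).

## 3. Problem Description

A deterministic cooperative MAMDP is a tuple $\mathcal M=(S,A^m,\delta,\beta,r)$ with transition rule $\delta:S\times A^m\to S$ and reward function $r:S\times A^m\to\{0,\dots,\rho-1\}$. We write $n=|S|$ and $k=|A|$ and assume $n,k,m,\rho\ge2$. The discount factor $\beta\in(0,1)$ is a fixed rational number. The agents know everything except $\delta$ and $r$. The optimal values satisfy

$$V^*(s)=\max_{u\in A^m}\big(r(s,u)+\beta V^*(\delta(s,u))\big),\tag{1}$$

and a joint policy is optimal exactly if it selects a maximizing $u$ in every state.

Logarithms have base 2. Constants in $O(\cdot)$ depend only on $\beta$, and $o(1)$ refers to $n\to\infty$. We abbreviate

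$$\lambda=\log(n\rho k).$$

A *training sequence* is an infinite sequence of pairs $(s_t,u_t)\in S\times A^m$. It is *fair* if every pair occurs infinitely often. Step $t$ produces the *triple*

$$e_t=\big(s_t,\;r(s_t,u_t),\;\delta(s_t,u_t)\big).$$

The *observation* of independent learner $j$ consists of $e_t$ and its own component $a_t^{(j)}$ of $u_t$. A joint action learner observes $e_t$ and $u_t$. There is no communication.

An agent has a set $\Sigma$ of memory states, an initial memory state, an update rule, and a map that assigns a current policy $S\to A$ to each memory state. Its *storage* is $\log|\Sigma|$. This covers everything carried from one step to the next, including any clock.

The new memory state is a function of the old one, the observation and, for a randomized agent, fresh coins. The coins are *private* if they are independent between agents, and *shared* if all agents receive the same ones. The training sequence does not depend on the coins.

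A team is **correct** if, for every $\mathcal M$ and every fair sequence, with probability one the joint policy is optimal at all but finitely many steps. A correct team is **convergent** if, with probability one, the joint policy also changes only finitely often. Distributed Q-learning, with its real-valued tables, is correct in this sense (Lauer & Riedmiller, 2000, Proposition 2).

Every agent of a correct team must be able to output all $k^n$ policies, so its storage is at least $n\log k$. Our lower bounds also hold for each agent separately, even if its teammates have unlimited storage.

## 4. One Transition per State: Basic Idea

We begin with a simple upper bound. It combines policy iteration with the coordination rule of Lauer and Riedmiller, which changes the policy only upon a strict improvement.

For each state $s$ an agent keeps an entry that is either blank or holds an action, a reward and a successor $(\hat a(s),\hat r(s),\hat\delta(s))$. Its policy is $\hat a$, with a default action at blank entries. When no entry is blank, let $\hat V$ be the solution of $\hat V(s)=\hat r(s)+\beta\hat V(\hat\delta(s))$. It is recomputed when needed.

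On observing the triple $(s,r,s')$ and its own action $a$, the agent overwrites the entry of $s$ with $(a,r,s')$ in two cases: if that entry is blank, or if no entry is blank and

$$r+\beta\hat V(s')>\hat V(s).\tag{2}$$

**Proposition 1**
*This team of deterministic independent learners is convergent. Each agent has storage at most $n\lambda+1$.*

**Proof:** Whether an entry is overwritten depends only on the triples, so all agents overwrite at the same steps. Their stored actions at $s$ therefore form a joint action with reward $\hat r(s)$ and successor $\hat\delta(s)$. Once all entries are filled, $\hat V$ is the value of the joint policy.

An overwrite under (2) is a strict policy improvement. It increases $\hat V(s)$ and decreases no value, so there are only finitely many overwrites. After the last one, fairness gives $\hat V(s)\ge r(s,u)+\beta\hat V(\delta(s,u))$ for all $(s,u)$, with equality for the stored action. Hence $\hat V$ solves (1).

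The storage is $n\log(n\rho k+1)\le n\lambda+1$. ∎

It may seem wasteful to store rewards and successors that will be shown again and again. The lower bounds rest on the following obstacle. Suppose that an agent can settle in the same memory state in two environments. Its teammates' hidden actions can switch between the two, and the result is a third deterministic environment. The agent can then be led back to that memory state although it has seen all of the third environment.

To make this precise, fix an agent with finite $\Sigma$ and a nonempty set $\Gamma$ of observations. Draw an arc $\sigma\to\sigma'$ if some observation in $\Gamma$ leads from $\sigma$ to $\sigma'$ with positive probability. We call $\sigma$ *resting for $\Gamma$* if it lies in a strongly connected component that no arc leaves.

**Lemma 1**
1. *From every memory state, a resting state for $\Gamma$ can be reached by a word over $\Gamma$.*
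2. *If $\sigma$ is resting for $\Gamma$, then for every $h$ there is a word over $\Gamma$ that contains each element at least $h$ times and leads from $\sigma$ to $\sigma$ with positive probability.*
3. *Let the team be correct, and let $\Gamma$ be the set of all observations of the agent in $\mathcal M$. If $\sigma$ is resting for $\Gamma$ and reachable from the initial state by a word over $\Gamma$, then its policy is the agent's component of an optimal policy of $\mathcal M$.*

**Proof:** Part 1 holds in every finite graph. For part 2, read every observation $h$ times. The agent stays in the component of $\sigma$, and some further word leads back to $\sigma$.

For part 3, start with pairs that lead to $\sigma$ with positive probability, and continue with independent uniformly random pairs. This sequence is fair almost surely. From $\sigma$ on, the memory is an irreducible finite Markov chain, so it returns to $\sigma$ infinitely often. By Fubini's theorem there is a fixed fair sequence on which $\sigma$ occurs infinitely often with positive probability. Correctness gives the claim. ∎

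Let $Y=A^{m-1}$ be the set of the teammates' joint actions. An observation fixes the state and the agent's own action, so it is produced by at most $|Y|$ pairs $(s,u)$. We call a word over the observations of $\mathcal M$ *rich* if it contains each of them at least $|Y|$ times. A rich word is produced by some finite block of pairs that contains every pair in $S\times A^m$.

## 5. A Lower Bound for Deterministic Learners

All hard environments share one frame. It has

$$L=\lceil n/\lambda\rceil$$

*ladder states* $l_0,\dots,l_{L-1}$, in which actions have no effect. State $l_0$ is absorbing with reward 0. State $l_1$ leads to $l_0$ with reward 1, and $l_i$ leads to $l_{i-1}$ with reward 0 for $i\ge2$. Thus $\beta V^*(l_0)=0$ and $\beta V^*(l_i)=\beta^i$ for $i\ge1$.

The other $n-L$ states form the set $P$ of *probes*. Every joint action at a probe has an *outcome* $(r,l_i)$, consisting of a reward and a ladder state. The *worth* of this outcome is $r+\beta V^*(l_i)$. The numbers $\beta V^*(l_i)$ are distinct and lie in $[0,1)$, so the

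$$K=\rho L$$

outcomes have distinct worths. We number them $o_1,\dots,o_K$ by increasing worth. A joint action at a probe is optimal exactly if its outcome has the highest number available there.

Both lower bounds will show $|\Sigma|\ge(kK/6)^{|P|}$. Since $kK\ge 2^\lambda/\lambda$ and $n\ge|P|\ge n-1-n/\lambda$, this implies

$$\log|\Sigma|\;\ge\;|P|\lambda-n\log(6\lambda)\;\ge\;(n-1)\lambda-n\log(12\lambda)\;=\;(1-o(1))\,n\lambda.\tag{3}$$

The last step is uniform in $k$, $m$ and $\rho$, because $\lambda\ge\log n$.

**Proposition 2**
*In a correct team of deterministic independent learners, every agent has storage at least $(n-1)\lambda-n\log(12\lambda)$.*

**Proof:** Fix an agent with finite $\Sigma$. For $z\in\{1,\dots,\lfloor K/2\rfloor\}^P$ and $\alpha\in A^P$, define $\mathcal M(z,\alpha)$ as follows. At probe $s$, the agent's action $\alpha_s$ gives the outcome $o_{2z_s}$, and each of its other actions gives $o_{2z_s-1}$. The teammates have no influence.

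Let $\Gamma(z,\alpha)$ be the set of the agent's observations in this environment. Let $\Gamma^-(z,\alpha)$ be the subset of those made at a probe $s$ with an action other than $\alpha_s$.

*1. Choice of memory states.* From the initial state, go by a word over $\Gamma(z,\alpha)$ to a resting state for this set. From there, go by a word over $\Gamma^-(z,\alpha)$ to a resting state for $\Gamma^-(z,\alpha)$, and call it $\sigma(z,\alpha)$. The second move does not leave the component reached by the first, so $\sigma(z,\alpha)$ is resting for both sets.

By Lemma 1, the policy of $\sigma(z,\alpha)$ equals $\alpha$ on the probes. Different $\alpha$ therefore give different memory states.

*2. A mixed environment.* Suppose that $\sigma(z,\alpha)=\sigma(z',\alpha)=\sigma$ with $z\ne z'$. We may assume $z_{s^*}>z'_{s^*}$ at some probe $s^*$.

Fix $y_0\in Y$. Let $\mathcal M^*$ agree with $\mathcal M(z',\alpha)$, with one exception at every probe $s$: if the agent does not play $\alpha_s$ and the teammates play $y_0$, the outcome is $o_{2z_s-1}$. Since $|Y|\ge2$, the set of observations in $\mathcal M^*$ is exactly

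$$\Gamma(z',\alpha)\cup\Gamma^-(z,\alpha).$$

At $s^*$, the action $\alpha_{s^*}$ always gives outcome number $2z'_{s^*}$. Outcome number $2z_{s^*}-1$ is available and is higher. Hence the policy of $\sigma$ is not part of any optimal policy of $\mathcal M^*$.

*3. A fair sequence.* Let $v$ be a word over $\Gamma(z',\alpha)$ that leads from the initial state to $\sigma$. Lemma 1 provides a loop at $\sigma$ over $\Gamma(z',\alpha)$ and another over $\Gamma^-(z,\alpha)$ whose concatenation $B$ is rich for $\mathcal M^*$.

The word $vBBB\cdots$ is therefore produced by a fair sequence in $\mathcal M^*$. The agent is deterministic, so it is in $\sigma$ after every copy of $B$. This contradicts correctness.

All $\sigma(z,\alpha)$ are thus distinct, and $|\Sigma|\ge(k\lfloor K/2\rfloor)^{|P|}\ge(kK/6)^{|P|}$. Now (3) applies. ∎

**Example 1**
Take one probe whose transitions all end in $l_0$, two own actions $a',a''$ and two teammate actions. The rewards are:

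| | $(a',y_0)$ | $(a',y_1)$ | $(a'',y_0)$ | $(a'',y_1)$ |
|---|---|---|---|---|
| first environment | 1 | 1 | 0 | 0 |
| second environment | 3 | 3 | 2 | 2 |
| mixture | 1 | 1 | 2 | 0 |

In the first two environments the right action is $a'$, and the teammate does not matter. The agent must still remember which of the two it is in. Otherwise it could take the reward 2 of the mixture for a familiar second-best reward, and return to $a'$ forever.

## 6. Coordination with Private Coins

The last step of the preceding proof fails for a randomized agent. Such an agent may follow the loop $B$ once with positive probability and still leave it eventually with probability one. Section 7 shows that it can indeed compute optimal outcomes in very little space.

With private coins, however, different agents finish such a computation at different times. If several joint actions have the best outcome, they must nevertheless settle on the same one. This restores the full lower bound.

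**Proposition 3**
*Let $k^m>4$. In a convergent team of independent learners with private coins, every agent has storage at least $(n-1)\lambda-n\log(12\lambda)$.*

**Proof:** Fix an agent with finite $\Sigma$, and fix $\lfloor k/2\rfloor$ disjoint pairs of its actions. Let $p$ assign one such pair $p_s$ to each probe, and let $z\in\{2,\dots,K\}^P$.

In $\mathcal M(z,p)$, both actions in $p_s$ give the outcome $o_{z_s}$ at probe $s$, and all other actions give $o_1$. The teammates have no influence. Let $\Gamma(z,p)$ be the set of observations. Choose a resting state $\sigma(z,p)$ for this set that is reachable from the initial state by a word over it. By Lemma 1, its policy selects an element of $p_s$ at every probe, so it determines $p$.

Suppose that $\sigma(z,p)=\sigma(z',p)=\sigma$ and $z_{s^*}>z'_{s^*}$. Write $p_{s^*}=\{x_0,x_1\}$. The assumption $k^m>4$ gives $|Y|\ge3$, so we can fix distinct $y_0,y_1,y_2\in Y$.

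*1. Two mixed environments.* Let $\mathcal M_0$ and $\mathcal M_1$ agree with $\mathcal M(z',p)$ except in the following cases.

- At a probe $s\ne s^*$, an action in $p_s$ combined with $y_0$ gives $o_{z_s}$.
- At $s^*$, the outcome $o_{z_{s^*}}$ is given by $(x_0,y_0)$ and $(x_1,y_1)$ in $\mathcal M_0$, and by $(x_1,y_0)$ and $(x_0,y_1)$ in $\mathcal M_1$.

In each environment the two listed joint actions are the only optimal ones at $s^*$. Both environments have the observation set $\Gamma(z,p)\cup\Gamma(z',p)$.

*2. Two blocks.* Let $v$ be a word over $\Gamma(z',p)$ that leads from the initial state to $\sigma$ with positive probability. Let $b_0$ be a block of pairs that produces $v$ in $\mathcal M(z',p)$ and in which the teammates play $y_2$ at every probe. It produces the same triples in $\mathcal M_0$ and $\mathcal M_1$.

By Lemma 1, applied to both observation sets, there is a rich word $B$ for $\mathcal M_0$ that leads from $\sigma$ to $\sigma$ with positive probability. Let $b$ be a block that contains every pair and produces $B$ in $\mathcal M_0$.

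*3. Two runs.* Define permutations $\varphi$ and $\psi$ of $S\times A^m$ that move only the four pairs $(s^*,(x_i,y_h))$ with $i,h\in\{0,1\}$. On these, $\varphi$ exchanges $x_0$ with $x_1$, and $\psi$ exchanges $y_0$ with $y_1$. We apply them to blocks step by step. Consider the fair sequences

$$\begin{aligned}
\text{run 0, in }\mathcal M_0:&\qquad b_0,\ \ b,\ \ \varphi\psi b,\ \ b,\ \ \varphi\psi b,\ \dots\\
\text{run 1, in }\mathcal M_1:&\qquad b_0,\ \ \varphi b,\ \ \psi b,\ \ \varphi b,\ \ \psi b,\ \dots
\end{aligned}\tag{4}$$

Each of $\varphi$ and $\psi$ exchanges the cases $i=h$ and $i\ne h$. Hence $b$ and $\varphi\psi b$ in $\mathcal M_0$, and $\varphi b$ and $\psi b$ in $\mathcal M_1$, all produce the same triples. Run 1 is the image of run 0 under $\varphi$, which does not alter the teammates' actions. So *the teammates make identical observations in both runs*.

Let $\bar B$ be the word that our agent observes during $\varphi b$ in $\mathcal M_1$. Since $\psi$ does not alter its actions, it observes

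$$\begin{aligned}
\text{run 0}:&\qquad v\,B\,\bar B\,B\,\bar B\cdots\\
\text{run 1}:&\qquad v\,\bar B\,B\,\bar B\,B\cdots
\end{aligned}\tag{5}$$

*4. The contradiction.* Let $x_\infty$ and $y_\infty$ be the limits of the agent's and the teammates' policies at $s^*$. They are independent because the coins are private. The distribution of $y_\infty$ is the same in both runs, and by optimality it is concentrated on $\{y_0,y_1\}$. Choose $h$ with $\Pr(y_\infty=y_h)>0$.

In run 0, optimality and independence give

$$\Pr(x_\infty\ne x_h)\cdot\Pr(y_\infty=y_h)=0.$$

So $x_\infty=x_h$ almost surely in run 0. In the same way, $x_\infty=x_{1-h}$ almost surely in run 1.

With positive probability the agent is in $\sigma$ after $vB$ in run 0. With positive probability it is in $\sigma$ after $v$ in run 1. By (5), the remaining word is $\bar BB\bar BB\cdots$ in both cases. Started in $\sigma$ on this word, the agent would have to converge almost surely to $x_h$, and also to $x_{1-h}$. This is impossible.

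All $\sigma(z,p)$ are thus distinct, and $|\Sigma|\ge(\lfloor k/2\rfloor(K-1))^{|P|}\ge(kK/6)^{|P|}$. Now (3) applies. ∎

**Example 2**
Suppose that an agent with two actions can settle in the same memory state whether all rewards at a probe are 1 or all are 2. The proof confronts it with these two reward tables:

| | $\mathcal M_0$: $y_0$ | $y_1$ | other | $\mathcal M_1$: $y_0$ | $y_1$ | other |
|---|---|---|---|---|---|---|
| $x_0$ | 2 | 1 | 1 | 1 | 2 | 1 |
| $x_1$ | 1 | 2 | 1 | 2 | 1 | 1 |

Distributed Q-learning succeeds in both, because all agents keep the action of the *first* step with reward 2. Our agent may overlook the whole block that contains this step. By (5), losing one block turns its view of $\mathcal M_0$ into its view of $\mathcal M_1$.

The two proofs extend in three directions.

*Approximate policies.* With $L=1$, all worths are integers. Both proofs then give the bound $(n-1)\log(k\rho/6)$, even if the policy only has to be within some $\varepsilon<1$ of the optimal value in every state.

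*Uninterrupted trajectories.* Suppose that the guarantee is required only for sequences with $s_{t+1}=\delta(s_t,u_t)$. Replace every ladder reward $r$ by $\rho-1-r$, and keep the self-loop at $l_0$ for one joint action. Use the other joint actions to make $l_0$ the root of a fixed $k^m$-ary tree with zero rewards, whose leaves are the probes and the remaining ladder states.

The self-loop has the highest possible reward. So the ladder values still do not depend on the probes, and the $K$ worths remain distinct. A trajectory from $l_0$ consists of excursions back to $l_0$. Treat the observations of a whole excursion as one letter, and let a rich word contain each letter at least as often as there are excursions that produce it. Both proofs then apply as before. The inner nodes of the tree take a fraction $k^{-m}+o(1)$ of the states, so the bounds become $(1-k^{-m}-o(1))\,n\lambda$.

*Adaptive sequences.* If the training sequence may depend on the agent's memory state, Proposition 2 holds with any kind of coins. In step 3 of its proof, once $\sigma$ is reached, alternate two phases. The first draws uniformly among the pairs whose observation lies in $\Gamma(z',\alpha)$, and the second does the same for $\Gamma^-(z,\alpha)$. A phase ends when all its pairs have occurred and the agent is in $\sigma$. This happens almost surely, since $\sigma$ is resting for both sets.

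## 7. Learning without a Value Table

We return to sequences that do not depend on the coins. Let $E$ be the set of triples that $\mathcal M$ can produce. It is a subset of the $n^2\rho$ possible triples, and it determines $V^*$. First we show that little space is needed if questions of the form "is $e\in E$?" can be answered.

**Lemma 2**
*There is a deterministic procedure with work space $O(\log^2(n\rho))$ that, given $s$ and the answers to such questions, finds a triple $e(s)=(s,r,s')\in E$ maximizing $r+\beta V^*(s')$.*

**Proof:** Let $W_i(s,w)$ be the greatest discounted reward of a path from $s$ to $w$ with exactly $i$ triples from $E$, or $-\infty$ if there is no such path. Then

$$W_{i+h}(s,w)=\max_{w'}\big(W_i(s,w')+\beta^iW_h(w',w)\big).\tag{6}$$

An optimal policy follows a path of fewer than $n$ steps into a cycle of at most $n$ steps. Therefore

$$V^*(s)=\max_{w,\ 0\le i<n,\ 1\le h\le n}\Big(W_i(s,w)+\frac{\beta^i}{1-\beta^h}W_h(w,w)\Big).\tag{7}$$

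Let $d$ be the denominator of $\beta$. Consider the table of the integers $d^i$, $(d\beta)^i$ and $d^iW_i(s,w)$ for all $i\le\min(2^g,n)$. Its size is polynomial in $n\rho$. The table for $g=0$ is read off from $E$. By (6), the table for $g+1$ arises from that for $g$ by additions, multiplications and comparisons of two integers, and so in logarithmic space. The evaluation of (7) and the choice of the first maximizing triple need the same operations, with fractions compared by cross-multiplication.

The procedure is thus a composition of $O(\log n)$ maps, each computable in space $O(\log(n\rho))$. We store no table and recompute each bit when it is requested. ∎

An independent learner can confirm $e\in E$ by waiting for $e$. To confirm $e\notin E$ it will count the other triples. The next lemma does this without remembering which ones have been seen.

**Lemma 3**
*For every set $D$ of triples and every integer $c\ge0$ there is a randomized detector with $O(\log(n\rho))$ bits of storage that reads triples and has the following property. Started at any step of a fair sequence, it never fires if $|E\cap D|<c$, and it fires with probability one if $|E\cap D|\ge c$.*

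**Proof:** The cases $c=0$ and $c>|D|$ are trivial. Valiant (1984) proved that the majority of $N$ variables has a formula of size $O(N^{5.3})$ with only AND and OR gates. By fixing variables we obtain such a formula, of size polynomial in $n\rho$, for the statement "at least $c$ triples of $D$ are in $E$".

Turn the formula into an undirected network with a source and a sink. A variable becomes an edge labelled with its triple, AND becomes series composition, and OR becomes parallel composition. Let $C$ be the set of nodes connected to the source by edges with labels in $E$. The sink lies in $C$ exactly if $|E\cap D|\ge c$.

The detector keeps one token, initially at the source. Let $H$ be the least power of two that is at least twice the number of edges. In each step it selects at most one edge, each with probability $1/H$. If the selected edge is labelled with the current triple and the token is at one of its ends, the token crosses it. The detector fires when the token reaches the sink. The token never leaves $C$, which proves the first claim.

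Now let the sink lie in $C$. Start the token at any node of $C$, let it walk without stopping, and let $\mu_t$ be its distribution on $C$. Each step applies a symmetric stochastic matrix $T$ with diagonal entries at least $1/2$. Its eigenvalues lie in $[0,1]$, so

$$\|\mu\|^2-\|\mu T\|^2\;\ge\;\mu(I-T)\mu^{\top}\;=\;\sum_{\{w,w'\}}T(w,w')\big(\mu(w)-\mu(w')\big)^2.\tag{8}$$

Sort the values of $\mu_t$, and let $g_t$ be the largest gap between neighbours. If $g_t>0$, this gap divides $C$ into an upper and a lower part. By connectedness and fairness, there is a first step from $t$ on whose triple labels an edge between the parts. Until then, each value is only replaced by averages of values in its own part, so the parts stay at least $g_t$ apart. By (8), that step lowers $\|\mu\|^2$ by at least $g_t^2/H$.

The numbers $\|\mu_t\|^2$ decrease to a limit, so $g_t\to0$. Hence $\mu_t$ tends to the uniform distribution on $C$. For every starting time there is therefore a later time at which the token is at the sink with probability at least $1/(2|C|)$, whichever node it started from. Applying this to consecutive time intervals shows that the token reaches the sink almost surely. ∎

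The learning algorithm keeps a counter $c$, initially 0, and runs two processes side by side.

- **Counting.** Run the detector for the set of all triples with threshold $c+1$. When it fires, increase $c$ by one and restart both processes.
- **Planning.** Go through the states $s$ in a fixed order. Compute $e(s)$ by Lemma 2, wait for the next step $t$ with $e_t=e(s)$, and set $\pi^{(j)}(s)=a_t^{(j)}$. Stop after the last state.

To answer the question "is $e\in E$?", the planner starts a detector with threshold $c$ for the set of all triples other than $e$. It answers *yes* if $e$ is observed first, and *no* if the detector fires first.

While $c$ is too small, the answers may be inconsistent. If the planner would then exceed its work space, or compute forever without waiting for an observation, it stays idle until the next restart.

**Proposition 4**
*With shared coins, this team of independent learners is convergent. Each agent has storage $n\log k+O(\log^2(n\rho))$.*

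**Proof:** By Lemma 3 the counter never exceeds $|E|$, and it reaches $|E|$ almost surely. From then on there is no restart.

Consider a question about $e$ after that time. If $e\in E$, only $c-1$ other triples exist. The detector never fires, and $e$ is eventually observed. If $e\notin E$, then $e$ is never observed, and the detector fires almost surely. So every question is answered, and answered correctly.

The counter, the tokens and the planner depend only on the triples and the shared coins. They are the same for all agents. All agents therefore write their final action for $s$ at the same step $t$, and these actions form $u_t$. Its triple is $e(s)$, so it is optimal by (1). After the last state the policy does not change again.

Besides the policy, an agent stores the counter, two tokens, and the planner's work space including its current question. ∎

An agent that sees the joint action needs neither coins nor counting.

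**Proposition 5**
*There is a convergent team of deterministic joint action learners with storage $(n+m)\log k+O(\log^2(n\rho))$ per agent. For a central learner that holds the whole joint policy, $(n+1)m\log k+O(\log^2(n\rho))$ bits suffice.*

**Proof:** Run the planner once. To answer a question about a triple that starts in $s$, go through all $u\in A^m$ in a fixed order, wait for $(s,u)$ and inspect its triple. The current $u$ takes $m\log k$ bits. As before, all agents write their actions at the same steps. A central learner writes the whole of $u_t$ instead. ∎

Finally, we show that Proposition 3 needs its assumption of convergence. For fixed $m$, $k$ and $\rho$, the following bound is $O(n\log\log n)$.

**Proposition 6**
*There is a correct team of independent learners with private coins in which each agent has storage $O(nm\log k+n\log\log(n\rho)+\log^2(n\rho))$.*

**Proof:** Each agent runs the algorithm of Proposition 4 with its own coins, but its planner stores a test for $e(s)$ instead of an action.

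Number the possible triples at $s$ by $0,\dots,n\rho-1$. The test consists of the least modulus $d$ under which the number of $e(s)$ differs from the numbers of all other triples of $E$ at $s$, together with the residue of $e(s)$. It can be found with $O(\log(n\rho))$ further bits of work space.

There are fewer than $k^m$ differences between these numbers and that of $e(s)$. Their product is nonzero and has absolute value at most $(n\rho)^{k^m}$. By Chebyshev's estimate $\operatorname{lcm}(1,\dots,x)=2^{\Omega(x)}$, some $d=O(k^m\log(n\rho))$ does not divide this product, and hence divides none of the differences. So we reserve $O(m\log k+\log\log(n\rho))$ bits for each test.

Whenever $e_t$ passes the test stored for $s_t$, the agent sets $\pi^{(j)}(s_t)=a^{(j)}_t$. Almost surely all planners complete their final pass. Their tests then coincide, since they are functions of $E$, and among the triples of $E$ at $s$ they accept only $e(s)$. After one more occurrence of every $e(s)$, the joint policy is optimal at all later steps. It may alternate forever between joint actions with the same triple. ∎

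## 8. Discussion

We have determined the storage needed for the guarantee of Lauer and Riedmiller (2000), including the leading constant. For deterministic independent learners, the value table can be replaced by one stored transition per state, and asymptotically by nothing smaller. Their comparison with tabular central Q-learning remains valid. When the best methods on both sides are compared, however, distribution has a price. For fixed $m$, $k$ and $\rho$, a single deterministic independent learner needs more storage than a central learner for the whole team, by a factor of order $\log n$.

They also argued that a learner needs a value function in addition to its policy. The lower bounds give this a precise form, since the memory states constructed in the proofs determine the optimal value of every probe. A deterministic agent needs these values to notice that its action has been surpassed. A convergent agent with private coins needs them to agree with its teammates. With shared coins, neither reason applies.

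The lower bounds concern success on every fair sequence. They make no claim about a fixed random exploration scheme, or about agents that choose their own training actions. The algorithms of Section 7 save storage at a large cost in time and are not meant for practical use.

Three cases with private coins remain open: teams that are correct but not convergent, where we have only the upper bounds of Propositions 1 and 6; teams that may fail with a small probability; and two agents with two actions each.
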